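# Robust MPC with Interval Matrix Uncertainty: Conservatism Polylogarithmic in the Horizon Relative to the Exact Fixed-Gain Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much feasibility is lost when the exact error sets in robust Model Predictive Control (MPC) are replaced by bounds computed offline. The variable-horizon scheme of Quartullo, Garulli and Leomanni for interval matrix uncertainty is modified by using a tighter tube, which preserves its online size, recursive feasibility and stability. The main result compares the modified scheme with the exact problem that uses the same feedback gain and the true reachable sets under time-varying parameters. Suppose that the exact problem is feasible, and its terminal set is invariant, when the uncertainty is inflated by a factor $\alpha$. Then the same plan, scaled by $1-\eta$, is feasible for the modified scheme, provided that $\alpha\ge Cn^6\log_2^3(2\kappa N/\eta)$. Here $C$ is an absolute constant, $n$ is the state dimension, $N$ is the horizon, and $\kappa$ measures the state constraint set against the terminal set. If the terminal set is $\lambda$-contractive for the inflated uncertainty, $N$ can be replaced by $n/(1-\lambda)$. Examples show that the original scheme admits no such factor, and that growth with both $n$ and $\log(N/\eta)$ is unavoidable for the modified one.

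## 1 Introduction

Robust MPC enforces state and input constraints by bounding the deviation of the plant from a nominal prediction [2]. The quality of this bound decides which initial states the controller can handle.

For additive disturbances and a fixed feedback gain, the deviation does not depend on the nominal trajectory. The constraints can then be tightened offline, by the exact reachable sets [3] or by an invariant set [4].

With uncertain model parameters, the deviation depends on the planned trajectory and feeds back on itself. Classical remedies use ellipsoidal invariant sets [5] or polytopic tubes [6, 7]. Later methods treat the model error as a disturbance whose size is adjusted online, together with either optimized feedback [8, 9] or a fixed gain [10].

The closest work is that of Quartullo, Garulli and Leomanni [1]. For interval matrices, they bound the uncertain impulse response offline and adopt a variable horizon as in [11]. The size of their online problem does not depend on the number of uncertain parameters. Their main theorems give recursive feasibility and stability, *assuming that the tightened problem is initially feasible*. How restrictive this assumption is has been assessed in [1], as in [8–10], through numerical examples.

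In this paper, the same closed-loop guarantees are obtained on a feasible domain that contains that of [1], and this domain is bounded from inside. Conservatism is measured by an inflation of the uncertainty, as in the matrix cube theorem [12]. The benchmark is the exact problem with the same gain. It is at least as permissive as any tube method that uses this gain and terminal set and is valid for time-varying parameters.

The contributions are:

1. a scheme with the online size of [1], whose feasible domain is never smaller and can be arbitrarily larger;
2. a proof that this scheme recovers the exact feasible domain, up to a scaling $1-\eta$ and an inflation polynomial in $n$ and $\log(\kappa N/\eta)$, whenever the terminal set is invariant for the inflated uncertainty;
3. examples showing that this property fails for [1], and that the inflation must grow with $n$ and $\log(N/\eta)$.

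The second item is the main one. It holds for every pattern of uncertain entries and needs no symmetry of the constraints. We are not aware of a published guarantee of this kind. The tube itself follows the lumped-disturbance idea of [8–10], and the recursive feasibility argument follows [1]. The analysis expands the tube into products of uncertain entries, in the manner of Fourier growth bounds for branching programs [13, 14].

Section 2 collects preliminaries and Section 3 states the exact problem. Section 4 gives the scheme and the theorems, Section 5 the examples, and Section 6 the conclusions. The longer proofs are in the Appendix.

## 2 Notation and preliminaries

### 2.1 Notation and set operations

Absolute values and inequalities act entrywise. The Minkowski sum is $\oplus$, and an empty sum of sets is $\{0\}$. For a nonnegative vector or matrix $R$, let $[\![R]\!]=\{S:|S|\le R\}$. For every vector $\xi$ one has $[\![R]\!]\xi=[\![R|\xi|]\!]$. The zonotope generated by vectors $g_i$ is $\bigoplus_i[-1,1]g_i$. Matrix norms are induced by the vector norm in use.

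### 2.2 Set approximations

Two standard facts are needed. The first is John's theorem [15], applied modulo the kernel of the seminorm.

**Proposition 1.** *For every seminorm $\nu$ on $\mathbb R^n$ there is a real matrix $V$ with $\nu(x)\le\|Vx\|_2\le\sqrt n\,\nu(x)$ for all $x$.*

The second is the Auerbach-basis bound on total sensitivity (see, e.g., [16]).

**Proposition 2.** *Let $Z$ be the zonotope generated by $g_1,\dots,g_r\in\mathbb R^d$. There are $\omega_i\ge0$ with $\sum_i\omega_i\le d$ and $g_i\in\omega_iZ$. In particular, $\sum_i\|g_i\|\le d\max_{z\in Z}\|z\|$ for every norm.*

*Proof.* We may assume that the $g_i$ span $\mathbb R^d$. Choose $z_1,\dots,z_d\in Z$ with largest absolute determinant, and let $f_1,\dots,f_d$ be the dual basis. By Cramer's rule, $|f_l|\le1$ on $Z$, that is, $\sum_i|f_l(g_i)|\le1$. Since $g_i=\sum_lf_l(g_i)z_l$, one can take $\omega_i=\sum_l|f_l(g_i)|$. ∎

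## 3 Problem Formulation

The plant is

$$
x(k+1)=\big([\hat A\ \ \hat B]+\Theta(k)\big)\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\qquad|\Theta(k)|\le\Delta,\tag{1}
$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and known $\hat A,\hat B,\Delta$. A constant $\Theta$ gives the model of [1]. The constraints are $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$, where $\mathcal X$ and $\mathcal U$ are compact convex polytopes.

Fix a gain $K$ and a nominal trajectory $z(j+1)=\hat Az(j)+\hat Bv(j)$, and write

$$
F=\hat A+\hat BK,\qquad M=\begin{bmatrix}I\\K\end{bmatrix},\qquad\xi(j)=\begin{bmatrix}z(j)\\v(j)\end{bmatrix}.
$$

Under the policy $u=v+K(x-z)$, the prediction error $e=x-z$ obeys

$$
e(j+1)=Fe(j)+\Theta(j)\big(\xi(j)+Me(j)\big).\tag{2}
$$

**Assumption 1.** $F+\Theta M$ is Schur for all $|\Theta|\le\Delta$.

**Assumption 2.** The terminal set $\mathcal X_f\subseteq\mathcal X$ is a convex polytope with the origin in its interior. It satisfies $K\mathcal X_f\subseteq\mathcal U$ and $(F+\Theta M)\mathcal X_f\subseteq\mathcal X_f$ for all $|\Theta|\le\Delta$.

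Given error sets $\mathcal T(j)$ depending on the nominal trajectory, the problem at state $x$ is

$$
\begin{aligned}
\min_{N\ge1,\ \mathbf v,\ \mathbf z}\quad&\gamma N+\sum_{j=0}^{N-1}\ell\big(v(j)-Kz(j)\big)\\
\text{s.t.}\quad&z(0)=x,\qquad z(j+1)=\hat Az(j)+\hat Bv(j),\\
&z(j)\oplus\mathcal T(j)\subseteq\mathcal X,\qquad v(j)\oplus K\mathcal T(j)\subseteq\mathcal U,\qquad0\le j<N,\\
&z(N)\oplus\mathcal T(N)\subseteq\mathcal X_f.
\end{aligned}\tag{3}
$$

Here $\gamma>0$, and $\ell$ is continuous and positive definite. Definiteness of $\ell$ and the condition $0\in\operatorname{int}\mathcal X_f$ are not stated in [1]. They ensure that the controller equals $Kx$ near the origin.

For $\alpha\ge1$, let $\mathcal R^\alpha(j)$ be the set of all $e(j)$ generated by (2) from $e(0)=0$ with $|\Theta(i)|\le\alpha\Delta$ for all $i$. Problem (3) with $\mathcal T=\mathcal R^\alpha$ is the *exact problem with radius $\alpha\Delta$*. Let $\mathcal E_N^\alpha$ be the set of states at which it is feasible with horizon $N$.

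**Remark 1.** Every valid bound on (2) contains $\mathcal R^1(j)$. This includes the sets that [1] takes as its intractable starting point, defined by $\mathcal S(j+1)=(F\oplus[\![\Delta]\!]M)\mathcal S(j)\oplus[\![\Delta]\!]\xi(j)$. The same holds at every radius.

## 4 Robust MPC with Interval Matrices

The proposed scheme solves (3) with $\mathcal T=\mathcal Z$, where

$$
\sigma(j)=\Delta\Big(|\xi(j)|+\sum_{i<j}|MF^{j-1-i}|\,\sigma(i)\Big),\qquad
\mathcal Z(j)=\bigoplus_{i<j}F^{j-1-i}[\![\sigma(i)]\!],\tag{4}
$$

and applies the first optimal input. Let $\mathcal F_N$ be the set of states at which (3)–(4) is feasible with horizon $N$.

By [1, Lemma 1], the scheme of [1] uses instead the boxes $\mathcal B(j)=[\![r(j)]\!]$, where

$$
r(j)=\sum_{i<j}R_{j-1-i}|\xi(i)|,\qquad R_j=\sum_{i\le j}|F^{j-i}|G_i,\qquad G_0=\Delta,\quad G_{j+1}=\Delta|M|R_j.
$$

**Proposition 3.** *For every nominal trajectory, $\mathcal R^1(j)\subseteq\mathcal Z(j)\subseteq\mathcal B(j)$.*

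*Proof.* Put $w(j)=\Theta(j)(\xi(j)+Me(j))$. Then $e(j)=\sum_{i<j}F^{j-1-i}w(i)$, and induction gives $|w(j)|\le\sigma(j)$. This proves the first inclusion.

For the second, put $s(j)=\sum_{i\le j}G_{j-i}|\xi(i)|$. Then $r(j)=\sum_{i<j}|F^{j-1-i}|s(i)$ and $s(j)=\Delta(|\xi(j)|+|M|r(j))$. Since $|MF^i|\le|M||F^i|$, induction gives $\sigma(j)\le s(j)$, and the inclusion follows. ∎

Every plan feasible in [1] is therefore feasible here, with the same cost. In particular, the next assumption is implied by its counterpart in [1].

**Assumption 3.** Problem (3)–(4) is feasible at $x(0)$, with optimal cost $J_0^*$.

**Theorem 1.** *Under Assumptions 2 and 3, problem (3)–(4) remains feasible and the constraints hold at all times, for every sequence $|\Theta(k)|\le\Delta$.*

*Proof.* See Appendix A.2. ∎

**Theorem 2.** *Let Assumptions 2 and 3 hold.*

*(i) The state enters $\mathcal X_f$ within $\lfloor J_0^*/\gamma\rfloor$ steps and stays there, with $u=Kx$.*

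*(ii) If $\Theta$ is constant and Assumption 1 holds, the origin is asymptotically stable and attracts all of $\bigcup_N\mathcal F_N$.*

*Proof.* See Appendix A.3. ∎

The main result gives a sufficient condition for Assumption 3 in terms of the exact problem. Let $\kappa\ge1$ satisfy $\mathcal X\subseteq\kappa(\mathcal X_f\cap-\mathcal X_f)$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let Assumption 2 hold. Take $N\ge1$, $\eta\in(0,1)$ and $\lambda\in(0,1]$, and put $T_*=\min\{N,\,n/(1-\lambda)\}$, with $T_*=N$ if $\lambda=1$. Suppose that*

$$
\alpha\ge C\,n^6\log_2^3\frac{2\kappa T_*}{\eta}\tag{5}
$$

*and*

$$
(F+\Theta M)\mathcal X_f\subseteq\lambda\mathcal X_f\qquad\text{for all }|\Theta|\le\alpha\Delta.\tag{6}
$$

*If $(N,\mathbf v,\mathbf z)$ is feasible at $x$ for the exact problem with radius $\alpha\Delta$, then $(N,(1-\eta)\mathbf v,(1-\eta)\mathbf z)$ is feasible at $(1-\eta)x$ for (3)–(4). Consequently,*

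$$
(1-\eta)\,\mathcal E_N^\alpha\subseteq\mathcal F_N\subseteq\mathcal E_N^1.\tag{7}
$$

*Proof.* See Appendix A.4. ∎

For $\lambda=1$, condition (6) is just the invariance in Assumption 2, imposed on the benchmark. For $\lambda<1$, one value of $\alpha$ satisfies (5) for all horizons. Theorems 1 and 2 then apply on the whole of $(1-\eta)\bigcup_N\mathcal E_N^\alpha$.

The online problem has the same form as in [1]. For $\mathcal X=\{x:Hx\le\bar h\}$, compute offline

$$
W_0=\Delta,\qquad W_j=\Delta\sum_{i<j}|MF^{j-1-i}|W_i\quad(j\ge1),\qquad L_j=\sum_{i\le j}|HF^{j-i}|W_i.
$$

Then $\sigma(j)=\sum_{i\le j}W_{j-i}|\xi(i)|$, and the state constraint is equivalent to

$$
Hz(j)+\sum_{i<j}L_{j-1-i}|\xi(i)|\le\bar h.\tag{8}
$$

The input and terminal constraints are rewritten in the same way.

**Remark 2.** Constraint (8) differs from that of [1] only in that $L_j$ replaces $|H|R_j$. The numbers of variables and linear constraints are unchanged. The controller does not use $\alpha$, $\eta$, $\lambda$ or $\kappa$.

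## 5 Examples

The examples are worked out analytically. In each, $\hat B=0$, $K=0$, $\mathcal U=[-1,1]$, and only the state matrix is uncertain. Assumptions 1 and 2 hold, and so does (6) with $\lambda=1$.

### 5.1 Feasible domain evaluation

Fix any $\alpha\ge1$ and $\kappa>1$. Let $n=3$ and $Fx=(0,x_1,x_1)$, and let $\Delta_{11}=\delta=1/(\kappa\alpha)$ be the only nonzero radius. Set

$$
\mathcal X=\{x:\|x\|_\infty\le1,\ \kappa^2\alpha|x_2-x_3|\le1\},\qquad\mathcal X_f=\mathcal X/\kappa.
$$

The inflated dynamics are $x^+=(\theta x_1,x_1,x_1)$ with $|\theta|\le1/\kappa$, so $\mathcal E_2^\alpha=\mathcal X$. Moreover, $z(2)=0$, and $\mathcal Z(2)$ is generated by $\delta x_1(0,1,1)$ and $\delta^2x_1(1,0,0)$. Hence $\mathcal F_2=\mathcal X$ as well.

The scheme of [1] is infeasible for every horizon when $|x_1|>1/\kappa$. For $N=1$, one has $z(1)\notin\mathcal X_f$. For $N\ge2$, the box $\mathcal B(2)$ contains $\delta x_1(0,1,-1)\notin\mathcal X$.

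Thus the gain in feasible domain can be arbitrarily large. Also, with $n=3$, $N=2$, $\kappa=4$ and $\eta=1/2$ fixed, no threshold on $\alpha$ makes Theorem 3 true for the scheme of [1].

### 5.2 Conservatism evaluation

*Dependence on the dimension.* Let $n\ge1024$ be a power of two, and let $H_n$ be a Hadamard matrix. Take $F=H_n/(4\sqrt n)$, $\alpha=\sqrt n/32$, and radius $I/(4\alpha)$. Let $\mathcal X=\mathcal X_f$ be a symmetric polytope lying between the Euclidean balls of radii $1/2$ and $1$. All inflated matrices have Euclidean norm at most $1/2$, so $\mathcal E_N^\alpha=\mathcal X$.

Start from $x=\mathbf 1/(4\sqrt n)\in\mathcal X/2$. By (4), $\sigma(j+2)\ge|F|\sigma(j)/(4\alpha)$, and hence $\|\sigma(2l)\|_2\ge2^l/(16\alpha)$. Once this exceeds $1$, no translate of $\mathcal Z(2l+1)$ fits in $\mathcal X$. Therefore (7) fails with $\kappa=1$, $\eta=1/2$ and $N=O(\log n)$. Some power of $n$ is necessary in (5).

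*Dependence on the accuracy.* Let $N\ge4$, $\alpha=N/4$ and $\eta=2^{-N-1}$. Take $F=\operatorname{diag}(1-\varepsilon,1/2)$ with $0<\varepsilon\le1/4$, and let $\Delta_{22}=1/N$ be the only nonzero radius. Set $\mathcal X=\mathcal X_f=\{x:|x_1|\le1,\ |x_1-x_2|\le1\}$. For $s\in[1/4,3/4]$,

$$
(1-\varepsilon)x_1-sx_2=(1-\varepsilon-s)x_1+s(x_1-x_2).
$$

So $\mathcal X$ is invariant for the inflated system, and $\mathcal E_N^\alpha=\mathcal X$.

From $x=(1,1)$, the radius of $\mathcal Z(N)$ in the second coordinate is $2^{-N}((1+2/N)^N-1)\ge2^{1-N}$. The maximum of $x_1-x_2$ on $z(N)\oplus\mathcal Z(N)$ is thus at least $(1-\varepsilon)^N+2\eta$. Since $(1-\eta)(1+2\eta)>1$, we get $(1-\eta)x\notin\mathcal F_N$ for small $\varepsilon$. The threshold in (5) therefore cannot be $o(\log(N/\eta))$, even for $n=2$ and $\kappa=1$.

## 6 Conclusions

A tighter offline tube extends the guarantees of [1] to a larger domain at the same online size. When the terminal set is invariant for the inflated uncertainty, the conservatism relative to the exact fixed-gain problem is polynomial in $n$ and $\log(\kappa N/\eta)$.

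Theorem 3 is a statement about scaling. Its constant is far too large to serve as a design rule, and its exponents do not match the lower bounds of Section 5.2. It makes no comparison with other feedback policies, or with methods that exploit constancy of the parameters. Whether $T_*$ can be removed from (5) is left open.

## A Appendix

### A.1 Auxiliary lemmas

The tube (4) is a sum over products of uncertain entries, each with its own free sign. We show that the inflated system can imitate these signs, up to convex combinations and a small error. Lemma 3 repeats a perturbation over consecutive blocks of time, Lemma 4 multiplies two perturbations, and Lemma 5 alternates the two operations over dyadic intervals.

Repetition requires a bound on the gain of a scalar loop. This is related to Megretski's question on the circle criterion [17], whose order-independent matrix version is false [18]. A bound depending on the order suffices here, and a proof is included.

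**Lemma 1.** *Let $A\in\mathbb R^{n\times n}$ and $b,c\in\mathbb R^n$ satisfy $\|A\pm bc^\top\|\le1$ in some induced norm. Then $g(\zeta)=\zeta c^\top(I-\zeta A)^{-1}b$ satisfies $|g(\zeta)|\le C_0n$ for $|\zeta|<1$, where $C_0=33\exp(22)$.*

*Proof.* Replacing $(A,b)$ by $(rA,rb)$ replaces $g(\zeta)$ by $g(r\zeta)$. So we may assume $\|A+\theta bc^\top\|\le r<1$ for $\theta\in[-1,1]$, and bound $g$ at a point $\mathrm e^{\mathrm i\omega}$.

*Step 1.* We claim that, for every odd $k\ge1$,

$$
|g(\mathrm e^{\mathrm i\omega})|\le k+(2k+1)|g(\mathrm e^{\mathrm ik\omega})|.\tag{9}
$$

Put $g_k=g(\mathrm e^{-\mathrm ik\omega})$, which has the same modulus as $g(\mathrm e^{\mathrm ik\omega})$. Choose a complex $U$ with $|U|=1$ and $(g_1-\operatorname{Re}g_k)U=-\mathrm i|g_1-\operatorname{Re}g_k|$. Define

$$
W(\phi)=\operatorname{Re}(U\mathrm e^{\mathrm i\phi})-\operatorname{Re}U\cos k\phi,\qquad
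Y(\phi)=\operatorname{Re}(g_1U\mathrm e^{\mathrm i\phi})-\operatorname{Re}U\,\operatorname{Re}(g_k\mathrm e^{\mathrm ik\phi}).
$$

Since $k$ is odd, $|\cos\phi-\cos k\phi|\le2|\sin\frac{k-1}2\phi|\le(k-1)|\sin\phi|$. Hence $|W|\le k|\sin\phi|$. Moreover,

$$
Y=(\operatorname{Re}g_k)W+|g_1-\operatorname{Re}g_k|\sin\phi+\operatorname{Re}U\,\operatorname{Im}g_k\sin k\phi,
$$

so $|Y|\ge(|g_1|-(2k+1)|g_k|)\,|\sin\phi|$.

If (9) fails, then $|W|\le|Y|$ everywhere and $Y(\pi/2)\ne0$. The system $x_{t+1}=Ax_t+bW(\pi/2+\omega t)$ has a solution bounded on $\mathbb Z$ with $c^\top x_t=Y(\pi/2+\omega t)$. This solution satisfies $x_{t+1}=(A+\theta_tbc^\top)x_t$ with $|\theta_t|\le1$. Thus $\|x_0\|\le r^t\|x_{-t}\|\to0$, which contradicts $c^\top x_0\ne0$.

*Step 2.* We have $\det(I-\zeta(A+\theta bc^\top))=\det(I-\zeta A)(1-\theta g(\zeta))$. So $1-\theta g$ has no zeros in the closed unit disc for $\theta\in[-1,1]$, and

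$$
\psi(\zeta)=1+\frac12\int_{-1}^1\ln|1-\theta g(\zeta)|\,d\theta
$$

is harmonic in a neighborhood of that disc. Also $\psi\ge\max\{0,\ln|g|\}$. For $|g|\le1$, this follows from $|1-\theta g|\ge1-|\theta|$. For $|g|>1$, use $|1-\theta g|\ge|g|\,|\theta-\operatorname{Re}(1/g)|$ and the fact that $\ln|t|$ has mean at least $-1$ on every interval of length $2$.

Let $\zeta_1,\dots,\zeta_d$ be the $d$-th roots of a real number $s\in[-1,1]$. The function

$$
\Pi(\theta_1,\dots,\theta_d)=\det\Big(I-s\prod_{t=1}^d(A+\theta_tbc^\top)\Big)
$$

is positive on $[-1,1]^d$. It is affine in each variable, because $bc^\top$ has rank at most one. So $\Pi(0)$ is its mean over the $2^d$ vertices, and $\Pi\le2^d\Pi(0)$ on the cube. Since $\Pi(\theta,\dots,\theta)/\Pi(0)=\prod_l(1-\theta g(\zeta_l))$, we obtain

$$
\frac1d\sum_{l=1}^d\psi(\zeta_l)\le1+\ln2.\tag{10}
$$

*Step 3.* By (9), it remains to find an odd $k<16n$ with $|g(\mathrm e^{\mathrm ik\omega})|<\exp(22)$. Dirichlet's approximation theorem gives coprime integers $a,d$ with $1\le d\le8n$ and

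$$
\omega=\pi a/d+\varepsilon,\qquad|\varepsilon|\le\pi/(8nd).
$$

The angles $\phi_l=(2l-1)\pi a/d$, $l=1,\dots,d$, give all the $d$-th roots of $(-1)^a$. If $\varepsilon=0$, then (10) provides a suitable $k=2l-1$.

Otherwise let $p=\lfloor8n/d\rfloor$, so that $4n<pd\le8n$. The $d$ arcs $\{\phi_l+t\varepsilon:0\le t<2pd\}$ have length $L=2pd|\varepsilon|\le2\pi/d$ and are disjoint on the circle. At radius $\varrho=1/(1+L)$ and angular distance at most $L$, the Poisson kernel is at least

$$
\frac{1-\varrho^2}{(1-\varrho)^2+\varrho L^2}=\frac1L.
$$

Since $\psi\ge0$, its mean on the $l$-th arc is at most $2\pi\psi(\varrho\mathrm e^{\mathrm i\phi_l})$. By (10), its mean on the union of the arcs is less than $11$.

Cut each arc into the $p$ pieces $2di\le t<2d(i+1)$, $0\le i<p$. Piece $(l,i)$ contains $k\omega$ modulo $2\pi$ for the odd integer $k=2di+2l-1<16n$. More than $pd/2>2n$ pieces have mean of $\psi$ below $22$, and so contain a point where $|g|<\exp(22)$. The equation $|g|=\exp(22)$ on the circle reduces to a nonzero trigonometric polynomial of degree at most $n$, so it has at most $2n$ solutions. One of these pieces contains no solution, and $|g|<\exp(22)$ throughout it. ∎

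For the remaining lemmas, fix a matrix $D\ge0$ and a norm with unit ball $\mathbb B$ such that

$$
\|F+\Theta M\|\le1\qquad\text{for all }|\Theta|\le D.\tag{11}
$$

Let $\boldsymbol\xi=(\xi(0),\dots,\xi(\tau-1))$ be an arbitrary sequence, not necessarily a nominal trajectory. Let $\mathcal C_\tau(e,\boldsymbol\xi)$ be the convex hull of the states reached by (2) in $\tau$ steps from $e$, with $|\Theta(t)|\le D$. For $\delta\ge0$, define

$$
\mu(e,\boldsymbol\xi)=\|e\|+\sum_{t<\tau}\max_{|\Theta|\le D}\|\Theta\xi(t)\|,\qquad
\mathcal C_\tau^\delta(e,\boldsymbol\xi)=\mathcal C_\tau(e,\boldsymbol\xi)\oplus(\exp(\delta\tau)-1)\,\mu(e,\boldsymbol\xi)\,\mathbb B.
$$

The latter set is compact and convex and contains $F^\tau e$. By (11), its points have norm at most $\exp(\delta\tau)\mu(e,\boldsymbol\xi)$.

**Lemma 2.** *If $e'\in\mathcal C_\tau^\delta(e,\boldsymbol\xi)$, then $\mathcal C_{\tau'}^\delta(e',\boldsymbol\xi')\subseteq\mathcal C_{\tau+\tau'}^\delta(e,(\boldsymbol\xi,\boldsymbol\xi'))$.*

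*Proof.* Put $\bar\mu=\mu(e,(\boldsymbol\xi,\boldsymbol\xi'))$, $\chi=\exp(\delta\tau)$ and $\chi'=\exp(\delta\tau')$. For a fixed parameter sequence, the final state of (2) is an affine nonexpansive function of the initial state. Hence

$$
\mathcal C_{\tau'}(e',\boldsymbol\xi')\subseteq\mathcal C_{\tau+\tau'}(e,(\boldsymbol\xi,\boldsymbol\xi'))\oplus(\chi-1)\bar\mu\mathbb B.
$$

Now use $\mu(e',\boldsymbol\xi')\le\chi\bar\mu$ and $(\chi-1)+(\chi'-1)\chi=\chi\chi'-1$. ∎

**Definition 1.** A *family of length $\tau$* is a finite indexed collection $\mathcal P$ of linear maps $(e,\boldsymbol\xi)\mapsto P(e,\boldsymbol\xi)\in\mathbb R^n$, where $\boldsymbol\xi$ has length $\tau$. Let $Z_{\mathcal P}(e,\boldsymbol\xi)$ be the zonotope generated by their values. The *gauge* $\rho_\delta(\mathcal P)$ is the infimum of the numbers $\rho>0$ such that

$$
F^\tau e\oplus\rho^{-1}Z_{\mathcal P}(e,\boldsymbol\xi)\subseteq\mathcal C_\tau^\delta(e,\boldsymbol\xi)\qquad\text{for all }(e,\boldsymbol\xi).\tag{12}
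$$

By convexity, (12) holds for every $\rho>\rho_\delta(\mathcal P)$, and the gauge is subadditive under disjoint unions of families. It is also positively homogeneous and nonincreasing in $\delta$.

For a sequence $\boldsymbol\xi=(\boldsymbol\xi^0,\dots,\boldsymbol\xi^{r-1})$ made of $r$ blocks of length $\tau$, the *repetition* $\mathcal P^{[r]}$ consists of the maps

$$
(e,\boldsymbol\xi)\mapsto F^{(r-1-i)\tau}P(F^{i\tau}e,\boldsymbol\xi^i),\qquad P\in\mathcal P,\quad0\le i<r.
$$

**Lemma 3.** *Let $\Lambda\ge1$ be an integer, $\delta_0=2^{-\Lambda}$ and $\beta=48C_0n^{3/2}\Lambda$. Suppose that all maps of $\mathcal P$ take values in one line through the origin, and that $\exp(\delta r\tau)\le2$. Then $\rho_{\delta+\delta_0}(\mathcal P^{[r]})\le\beta\rho_\delta(\mathcal P)$.*

*Proof.* By homogeneity, it suffices to assume (12) with $\rho=1$ and prove the bound $\beta$. Write $P=b\,f_P$ with $\|b\|=1$ and scalar linear forms $f_P$. Define the seminorms $\nu=\sum_P|f_P|$ and $\nu_0=\nu(\cdot,0)$. With $A=F^\tau$ and $\chi=\exp(\delta\tau)$, (12) says that

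$$
Ae+wb\in\mathcal C_\tau^\delta(e,\boldsymbol\xi)\qquad\text{whenever }|w|\le\nu(e,\boldsymbol\xi).\tag{13}
$$

In particular, $\|Ae+wb\|\le\chi\mu(e,\boldsymbol\xi)$ for these $w$. Taking both signs of $w$ gives $\nu\le2\mu$.

*Step 1: the gain of the loop.* If $|c^\top x|\le\nu_0(x)$ for all $x$, then $\|A\pm bc^\top\|\le\chi$. Apply Lemma 1 to $(A/\chi,b/\chi,c)$ and maximize over such $c$. For $|\zeta|<1/\chi$, the real and imaginary parts of $\zeta(I-\zeta A)^{-1}b$ then have seminorm $\nu_0$ at most $C_0n$. With $V$ given by Proposition 1 for $\nu_0$,

$$
\|V\zeta(I-\zeta A)^{-1}b\|_2^2\le2C_0^2n^3.
$$

Let $d_0=0$ and $d_{i+1}=Ad_i+w_ib$, with $w_i=0$ for $i\ge r$. Apply Parseval's identity on circles of radius tending to $1/\chi$, and use $\chi^{2r}\le4$. This gives

$$
\Big(\sum_{i<r}\nu_0(d_i)^2\Big)^{1/2}\le\Gamma\|w\|_2,\qquad\Gamma=3C_0n^{3/2}.\tag{14}
$$

*Step 2: choice of blocks.* Fix $(e,\boldsymbol\xi)$ with $\boldsymbol\xi$ of length $r\tau$, and a linear form $\varphi$ of dual norm one. Put

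$$
\bar\mu=\mu(e,\boldsymbol\xi),\qquad p_i=\varphi(A^{r-1-i}b),\qquad y_i=\nu(A^ie,\boldsymbol\xi^i).
$$

The maximum of $\varphi$ on $Z_{\mathcal P^{[r]}}(e,\boldsymbol\xi)$ is $\sum_i|p_i|y_i$, and we have $|p_i|\le1$ and $y_i\le2\bar\mu$.

Indices with $|p_i|\le\delta_0$ or $y_i\le2\delta_0\bar\mu$ contribute at most $2r\delta_0\bar\mu$ to this sum. For the others, $2\bar\mu|p_i|/y_i\in(2^{-\Lambda},2^\Lambda)$. Split them into $2\Lambda$ classes, on each of which $|p_i|/y_i$ varies by at most a factor of two. Let $S$ be the class with the largest contribution, possibly empty. Then

$$
\sum_i|p_i|y_i\le2\Lambda\sum_{i\in S}|p_i|y_i+2r\delta_0\bar\mu,\qquad
\|p_S\|_2\|y_S\|_2\le2\sum_{i\in S}|p_i|y_i.\tag{15}
$$

*Step 3: an admissible trajectory.* Set $w_i=0$ for $i\notin S$, and define recursively

$$
w_i=\frac{\operatorname{sign}p_i}{4\Gamma}\max\{y_i-\nu_0(d_i),0\},\qquad i\in S.
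$$

By the triangle inequality, $|w_i|\le\nu(A^ie+d_i,\boldsymbol\xi^i)$. So (13) and Lemma 2 give $A^re+d_r\in\mathcal C_{r\tau}^\delta(e,\boldsymbol\xi)$. Since $\|w\|_2\le\|y_S\|_2/(4\Gamma)$, inequalities (14) and (15) yield

$$
\varphi(d_r)=\sum_ip_iw_i\ge\frac1{4\Gamma}\Big(\sum_{i\in S}|p_i|y_i-\frac14\|p_S\|_2\|y_S\|_2\Big)\ge\frac1{8\Gamma}\sum_{i\in S}|p_i|y_i.
$$

As $\beta=16\Lambda\Gamma\ge2$, it follows that

$$
\varphi(A^re)+\beta^{-1}\sum_i|p_i|y_i\le\varphi(A^re+d_r)+r\delta_0\bar\mu.
$$

The right side is at most the maximum of $\varphi$ on $\mathcal C_{r\tau}^{\delta+\delta_0}(e,\boldsymbol\xi)$, because $\exp((\delta+\delta_0)r\tau)\ge\exp(\delta r\tau)+r\delta_0$. Since $\varphi$ is arbitrary, the required inclusion holds. ∎

Let $\mathcal P$ and $\mathcal Q$ be families of length $\tau$. For $Q\in\mathcal Q$, the *composition* $Q\circ\mathcal P$ is the family of length $2\tau$ with maps

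$$
(e,(\boldsymbol\xi,\boldsymbol\xi'))\mapsto Q(P(e,\boldsymbol\xi),0),\qquad P\in\mathcal P.
$$

**Lemma 4.** *If $\mathcal P$ and $\mathcal Q$ have finite gauges, then $\sum_{Q\in\mathcal Q}\rho_\delta(Q\circ\mathcal P)\le n^2\rho_\delta(\mathcal Q)\rho_\delta(\mathcal P)$.*

*Proof.* Apply Proposition 2 to the $n\times n$ matrices $Q(\cdot,0)$. It gives weights $\omega_Q$ with $\sum_Q\omega_Q\le n^2$ such that $Q(\cdot,0)=\omega_Q\tilde Q(\cdot,0)$. Here $\tilde Q$ is a combination of the maps in $\mathcal Q$ with coefficients in $[-1,1]$.

Take $\rho_1>\rho_\delta(\mathcal P)$, $\rho_2>\rho_\delta(\mathcal Q)$ and $d\in\rho_1^{-1}Z_{\mathcal P}(e,\boldsymbol\xi)$. By (12) and Lemma 2, both points

$$
F^\tau(F^\tau e+sd)+s\rho_2^{-1}\tilde Q(F^\tau e+sd,\boldsymbol\xi'),\qquad s=\pm1,
$$

belong to $\mathcal C_{2\tau}^\delta(e,(\boldsymbol\xi,\boldsymbol\xi'))$. So does their mean, which is $F^{2\tau}e+\rho_2^{-1}\tilde Q(d,0)$. Therefore $\rho_\delta(Q\circ\mathcal P)\le\omega_Q\rho_1\rho_2$. Sum over $Q$ and let $\rho_1,\rho_2$ decrease to the gauges. ∎

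Let $D^{al}$ be the matrix that keeps entry $(a,l)$ of $D$ and is zero elsewhere. A *path of order $k$ and length $\tau$* consists of times $0\le t_1<\dots<t_k<\tau$ and entries $(a_1,l_1),\dots,(a_k,l_k)$. It defines the map

$$
P(e,\boldsymbol\xi)=F^{\tau-1-t_k}D^{a_kl_k}MF^{t_k-t_{k-1}-1}\cdots D^{a_1l_1}\big(\xi(t_1)+MF^{t_1}e\big),\tag{16}
$$

which takes values in one line. Let $\mathcal P_{k,\tau}$ be the family of all these maps.

**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds under (11). Let $T=2^h$ with $h\ge1$, let $\varepsilon\in(0,1]$, and let $\alpha\ge C_1n^6\log_2^3(T/\varepsilon)$. Then, for all $(e,\boldsymbol\xi)$,*

$$
F^Te\oplus\bigoplus_{k=1}^T\alpha^{-k}Z_{\mathcal P_{k,T}}(e,\boldsymbol\xi)\subseteq\mathcal C_T(e,\boldsymbol\xi)\oplus\varepsilon\mu(e,\boldsymbol\xi)\mathbb B.
$$

*Proof.* Take $\Lambda=\lceil\log_2(2T^2/\varepsilon)\rceil\le4\log_2(T/\varepsilon)$, with $\delta_0$ and $\beta$ as in Lemma 3. Then $T^2\delta_0\le\varepsilon/2$. So the condition $\exp(\delta r\tau)\le2$ holds whenever $\delta\le T\delta_0$ and $r\tau\le T$. Define

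$$
\beta_1=n\beta,\qquad\beta_k=hn^2\beta\sum_{k'=1}^{k-1}\beta_{k'}\beta_{k-k'}\quad(k\ge2).
$$

We prove by induction on $k\le T$ that

$$
\rho_{k\delta_0}(\mathcal P_{k,2^j})\le\beta_k,\qquad0\le j\le h.\tag{17}
$$

For $k=1$, fix a row $a$. As $l$ varies, the maps $D^{al}(\xi(0)+Me)$ form a family of length one with values in one line. Its gauge $\rho_0$ is at most $1$, because the entries of $\Theta$ can be chosen independently. The family $\mathcal P_{1,2^j}$ is the union of the $2^j$-fold repetitions of these $n$ families. Lemma 3 gives (17).

For $k\ge2$, the times of a path lie in a unique smallest dyadic interval, of length $2^{i+1}$ with $0\le i<j$. Its first half contains $k'$ of the times, with $1\le k'<k$. By (16), this gives the disjoint decomposition

$$
\mathcal P_{k,2^j}=\bigcup_{i=0}^{j-1}\ \bigcup_{k'=1}^{k-1}\ \bigcup_{Q\in\mathcal P_{k-k',2^i}}\big(Q\circ\mathcal P_{k',2^i}\big)^{[2^{j-i-1}]}.
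$$

Each composition takes values in the line of $Q$. Apply Lemma 3 to each of them with $\delta=(k-1)\delta_0$, and sum over $Q$ by Lemma 4. Subadditivity and the induction hypothesis give (17).

The recursion for $\beta_k$ is solved by $\beta_k=\mathrm{Cat}_{k-1}(hn^2\beta)^{k-1}(n\beta)^k$, where $\mathrm{Cat}_{k-1}\le4^{k-1}$ is a Catalan number. With $C_1=128\cdot48^2C_0^2$, this gives

$$
\beta_k\le(4hn^3\beta^2)^k\le(\alpha/2)^k.
$$

Hence the union of the families $\alpha^{-k}\mathcal P_{k,T}$, $1\le k\le T$, has gauge less than $1$ at $\delta=T\delta_0$. Finally, $\exp(T^2\delta_0)-1\le\varepsilon$. ∎

### A.2 Proof of Theorem 1

We use the shifted candidate of [1]. Let $(N,\mathbf v,\mathbf z)$ be optimal at $x(k)$. The constraints at $j=0$ give $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$. Moreover, $x(k+1)=z(1)+d$ with $|d|\le\sigma(0)$.

**Case 1 ($N>1$).** Take horizon $N-1$ and

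$$
z^+(j)=z(j+1)+F^jd,\qquad v^+(j)=v(j+1)+KF^jd.
$$

This is a nominal trajectory starting at $x(k+1)$. Let $\sigma^+$ and $\mathcal Z^+$ be given by (4) for it. If $\sigma^+(i)\le\sigma(i+1)$ for all $i<j$, then

$$
\sigma^+(j)\le\Delta\Big(|\xi(j+1)|+|MF^j|\sigma(0)+\sum_{i<j}|MF^{j-1-i}|\sigma(i+1)\Big)=\sigma(j+1).
$$

By induction this holds along the whole candidate. Hence $F^jd\oplus\mathcal Z^+(j)\subseteq\mathcal Z(j+1)$ for $0\le j\le N-1$. The state, input and terminal constraints are therefore inherited from time $k$.

**Case 2 ($N=1$).** Here $x(k+1)\in z(1)\oplus\mathcal Z(1)\subseteq\mathcal X_f$. At any $x\in\mathcal X_f$, the plan $N=1$, $v(0)=Kx$ is feasible by Assumption 2, since

$$
z(1)\oplus\mathcal Z(1)=Fx\oplus[\![\Delta|Mx|]\!]=\{(F+\Theta M)x:|\Theta|\le\Delta\}\subseteq\mathcal X_f.\qquad∎
$$

### A.3 Proof of Theorem 2

In Case 1 above, $v^+(j)-Kz^+(j)=v(j+1)-Kz(j+1)$. The optimal cost therefore decreases by at least $\gamma$. Since it is always at least $\gamma$, the optimal horizon equals one at some time $\bar k$ with $(\bar k+1)\gamma\le J_0^*$. Then $x(\bar k+1)\in\mathcal X_f$.

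On $\mathcal X_f$, the plan of Case 2 is the only one with cost $\gamma$. So $u=Kx$ there, and $\mathcal X_f$ is invariant. This proves (i). Statement (ii) follows because $\mathcal X_f$ is a neighborhood of the origin and $F+\Theta M$ is Schur. ∎

### A.4 Proof of Theorem 3

Put $D=\alpha\Delta$ and use the norm with unit ball $\mathbb B=\mathcal X_f\cap-\mathcal X_f$. By (6), $\|F+\Theta M\|\le\lambda$ for all $|\Theta|\le D$.

Let $(N,\mathbf v,\mathbf z)$ be feasible for the exact problem. Setting the parameters to zero before time $j$ shows that $z(j+1)\pm\Theta\xi(j)\in\mathcal X$. Hence

$$
\|\Theta\xi(j)\|\le\kappa\qquad\text{for }j<N,\ |\Theta|\le D.\tag{18}
$$

We claim that

$$
\mathcal Z(j)\subseteq\operatorname{conv}\mathcal R^\alpha(j)\oplus\eta\mathbb B,\qquad j\le N.\tag{19}
$$

This is trivial for $j=0$, so let $j\ge1$.

*Expansion of the tube.* Take $e=0$ in (16) and omit the leading factor $F^{\tau-1-t_k}$. The remaining vector vanishes outside coordinate $a_k$, where it is a product of scalar entries. Sum the absolute values of these products, with weights $\alpha^{-k}$, over all paths ending at time $t$ in row $a$. The sums satisfy the recursion in (4), so they equal $\sigma_a(t)$. Thus

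$$
\mathcal Z(j)=\bigoplus_{k\ge1}\alpha^{-k}Z_{\mathcal P_{k,j}}\big(0,(\xi(0),\dots,\xi(j-1))\big).
$$

*Choice of the block length.* Let $T_0=32n^2\kappa/(\eta(1-\lambda)^2)$, with $T_0=\infty$ if $\lambda=1$. Let $T$ be the least power of two with $T\ge\max\{2,\min\{N,T_0\}\}$, and put $\varepsilon=\eta/(2\kappa T)$. Then $T\le64\kappa T_*^2/\eta$, and so $T/\varepsilon\le(2\kappa T_*/\eta)^{13}$. With $C=13^3C_1$, condition (5) implies the hypothesis of Lemma 5.

Prepend fewer than $T$ zeros to $(\xi(0),\dots,\xi(j-1))$ so that its length is a multiple of $T$. This changes neither the final tube section nor the final reachable set. Cut the sequence into blocks of length $T$, and group the paths by the block in which they start.

*Paths starting in the last block.* Let $\boldsymbol\xi'$ be that block. Setting all earlier parameters to zero shows that $\mathcal C_T(0,\boldsymbol\xi')\subseteq\operatorname{conv}\mathcal R^\alpha(j)$. By (18), $\mu(0,\boldsymbol\xi')\le T\kappa$. So, by Lemma 5, these paths generate a subset of $\operatorname{conv}\mathcal R^\alpha(j)\oplus(\eta/2)\mathbb B$.

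*Paths starting earlier.* These exist only if $T<N$, in which case $\lambda<1$ and $T\ge T_0$. By Lemma 5 and (18), the paths contained in any one block generate a subset of $2T\kappa\mathbb B$ at the end of that block. By Proposition 2, the norms of these generators sum to at most $2nT\kappa$.

Across each later block, a generator $e$ is replaced by $F^Te$ and the vectors $\alpha^{-k}P(e,0)$, for $P\in\mathcal P_{k,T}$ and $1\le k\le T$. The pair $(F/\lambda,D/\lambda)$ satisfies (11), and passing to it multiplies all these vectors by $\lambda^{-T}$. Lemma 5, applied to this pair with $\boldsymbol\xi=0$, shows that they generate a subset of $2\lambda^T\|e\|\mathbb B$. By Proposition 2, their norms sum to at most $2n\lambda^T\|e\|$.

Since $\lambda^T\le\exp(-(1-\lambda)T)\le2/((1-\lambda)T)^2$ and $T\ge T_0$, we have $8n^2T\kappa\lambda^T\le\eta/2$. In particular, $2n\lambda^T\le1/2$. The final generators of all paths starting before the last block thus have total norm at most

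$$
2nT\kappa\sum_{l\ge1}(2n\lambda^T)^l\le8n^2T\kappa\lambda^T\le\eta/2.
$$

This proves (19).

*Feasibility of the scaled plan.* By (4), scaling the plan by $1-\eta$ scales $\mathcal Z(j)$ by the same factor. Using (19), convexity and $0\in\mathbb B\subseteq\mathcal X$, we get

$$
(1-\eta)\big(z(j)\oplus\mathcal Z(j)\big)\subseteq(1-\eta)\mathcal X\oplus\eta\mathbb B\subseteq\mathcal X.
$$

The input and terminal constraints follow in the same way from $K\mathbb B\subseteq\mathcal U$ and $\mathbb B\subseteq\mathcal X_f$. This gives the first inclusion in (7). The second follows from Proposition 3. ∎
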